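# Literal Independence Is Undecidable in Two-Variable Logic and in S5×S5

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula is independent from a literal if it has an equivalent in which that literal does not occur. In propositional logic, one entailment test decides this property. Lang, Liberatore and Marquis conjectured that their tests remain valid in modal logics. We show that, in general, no algorithm can replace these tests. Independence from a single literal is undecidable in the bimodal logic S5×S5, in the bimodal logic of accessible and inaccessible worlds, and in two-variable first-order logic with or without counting. This holds even for formulas known to be monotone in the variable concerned. In all four logics, validity and independence from a variable are decidable. The same method shows that the existence of a Lyndon interpolant is undecidable in S5×S5, in two-variable logic, in the guarded fragment, and in multimodal logic with nominals and the universal modality. The existence of a Craig interpolant is known to be decidable in each of these.

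## 1. Introduction

We explain the question, delimit the setting, and state the results.

### 1.1 Motivations

Lang, Liberatore and Marquis (2003) studied two ways in which a symbol can be irrelevant to a knowledge base. The base may be expressible without a variable $p$. Or it may be expressible without the literal $\neg p$, so that it uses $p$ in one direction only. In propositional logic the finer notion costs nothing extra: both are characterized by substituting constants for $p$, and both are coNP-complete.

These definitions make sense in any logic that has a negation normal form. In their Section 6.2.2, the authors conjecture that the characterizations by substitution, their Propositions 6 and 7, carry over to modal logics. Small examples refute the conjecture as stated (Example 1), but leave its purpose intact. One still wants to know whether a reasoner that decides entailment can also find out which literals its knowledge depends on.

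The natural repair is to test whether the formula is monotone in $p$. This works in every normal modal logic with Lyndon interpolation, and fails in some others (Dvorkin, 2026). Even then, there is reason to expect another test. In many logics that lack Craig interpolation, one can still decide whether a given implication has an interpolant (Jung & Wolter, 2021; Artale et al., 2023; Kurucz et al., 2023). Those procedures control which symbols occur. It is natural to ask them to control signs as well.

### 1.2 Scope of the Paper

We consider decidable logics and equivalence over all their models, finite or infinite. The rewritten formula must belong to the logic under consideration. The number of propositional variables, or unary predicates, is not bounded in advance.

Our results on independence need a logic that can speak about both a relation and its complement. Two commuting S5 modalities suffice for this. The results do not apply to K, S4 or S5, where monotonicity is a correct test.

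### 1.3 Contribution and Organization of the Paper

The main result is that independence from one literal is complete for the recursively enumerable sets in four standard decidable logics (Proposition 7). It follows that removing one useless literal can increase the length of a formula beyond every computable bound.

The reduction has a wide gap (Proposition 6). Fix $k\ge2$. From a tiling problem we compute a bimodal formula that is monotone in $p$. If there is no tiling, $\neg p$ can be removed within the same bimodal language. If there is a tiling, it cannot be removed even in first-order logic with $k$ variables and counting quantifiers.

We also prove that the existence of Lyndon interpolants is undecidable in four logics where the existence of Craig interpolants is decidable (Proposition 8).

Section 2 fixes notation. Sections 3 and 4 treat independence and interpolation. Section 5 discusses earlier work, and Section 6 concludes. Appendix A contains the proofs and Appendix B a glossary.

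## 2. Preliminaries

### 2.1 The Logics

**IW** is the logic of inaccessible worlds (Humberstone, 1983). A model is a nonempty set of worlds with a binary relation $R$ and a valuation. The formula $\Diamond\xi$ holds at $u$ if $\xi$ holds at some $v$ with $uRv$. The formula $\blacklozenge\xi$ holds at $u$ if $\xi$ holds at some $v$ for which $uRv$ fails. Validity is decidable in exponential time (Lutz & Sattler, 2002).

**S5×S5** is interpreted on nonempty products $X\times Y$ with an arbitrary valuation. The modality $\Diamond_1$ allows any change of the first coordinate, and $\Diamond_2$ any change of the second.

**FO²** is first-order logic with equality, two variables and no function symbols. **C$^k$** has $k$ variables and the counting quantifiers $\exists^{\ge r}$. Both FO² and C² are decidable (Grädel, Kolaitis, & Vardi, 1997; Grädel, Otto, & Rosen, 1997). We identify IW formulas with their standard translations into FO², so propositional variables become unary predicates. S5×S5 also translates into FO², and is therefore decidable.

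We write $Lit(\Sigma)$ for the set of signed symbols that occur in $\Sigma$ once negations are pushed to the atoms, using dual modalities and quantifiers. A formula is *$\neg p$-free* if $\neg p\notin Lit(\Sigma)$. Substituting $\xi$ for $p$ in $\Sigma$ gives $\Sigma_{p\leftarrow\xi}$.

### 2.2 Directed Bisimulations

The constructions use auxiliary modal languages. These have modalities $\langle K\rangle$ and $[K]$ for finitely many first-order definable relations $K$. The universal relation is denoted by $U$.

A formula is *positive* if it is built from variables, $true$ and $false$ using $\wedge$, $\vee$, diamonds and boxes. It is *negative* if its negation is equivalent to a positive formula.

A *directed bisimulation* from a model $A$ to a model $B$ is a nonempty relation $Z$ with the following properties, for every $uZv$ and every relation $K$ of the language:

- every variable true at $u$ is true at $v$;
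- (forth) if $uKu'$, then $vKv'$ and $u'Zv'$ for some $v'$;
- (back) if $vKv'$, then $uKu'$ and $u'Zv'$ for some $u'$.

We call $u$ and $v$ *partners*. The next fact is standard (cf. Kurtonina & de Rijke, 1997).

**Proposition 1**

1. *If $uZv$, positive formulas true at $u$ are true at $v$, and negative formulas true at $v$ are true at $u$.*
2. *Let $\varphi,\psi$ be first-order formulas with at most one free variable, possibly using extra symbols. Suppose no positive modal formula $\xi$ satisfies $\varphi\models\xi\models\psi$. Then some directed bisimulation relates a point satisfying $\varphi$ to a point falsifying $\psi$.*

### 2.3 Tilings

A *tile system* is a finite set $T$ with relations $H,V\subseteq T^2$. It *tiles* if some $\tau:\mathbb Z^2\to T$ satisfies, for all $n,h$,

$$(\tau(n,h),\tau(n+1,h))\in H,\qquad(\tau(n,h),\tau(n,h+1))\in V.$$

By König's lemma it suffices to find such a map on $\mathbb N^2$. The set of systems that do not tile is r.e.-complete, that is, complete for the recursively enumerable sets (Berger, 1966).

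## 3. Independence in Modal and Two-Variable Logics

### 3.1 Tests by Substitution

**Definition 1 (independence, monotonicity)** *Let $\Sigma$ be a formula of a logic $\mathcal L$.*

- *$\Sigma$ is* Var-independent *from $p$ if it is equivalent to a formula of $\mathcal L$ without $p$.*
- *$\Sigma$ is* Lit-independent *from $\neg p$ if it is equivalent to a $\neg p$-free formula of $\mathcal L$.*
- *$\Sigma$ is* monotone *in $p$ if enlarging the extension of $p$ preserves its truth.*

**Proposition 2** *In IW, S5×S5, FO² and C², a formula $\Sigma$ is Var-independent from $p$ if and only if $\Sigma\equiv\Sigma_{p\leftarrow false}$. It is monotone in $p$ if and only if $\Sigma\models\Sigma_{p\leftarrow p\vee p'}$ for a fresh $p'$. Both properties are thus decidable. Lit-independence from $\neg p$ implies monotonicity in $p$.*

The other propositional tests already fail in S5.

**Example 1** *The formula $\Diamond p\wedge\Diamond\neg p$ depends on $p$, although both constants turn it into $false$. Now let $\Sigma=\Box p\vee(\neg p\wedge\Diamond p)$. Then*

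$$\Sigma_{p\leftarrow false}\models\Sigma\models\Sigma_{p\leftarrow true},$$

*so $\Sigma$ passes the propositional tests for independence from $\neg p$. But it is not monotone. Take three worlds, with $p$ true at exactly one world other than the current one. Then $\Sigma$ holds, and it becomes false when $p$ is also made true at the current world.*

### 3.2 Zigzags

Partners under an ordinary bisimulation agree on all variables. Under a directed bisimulation, a point of $B$ can collect information from two different points of $A$. A chain of such comparisons can hold a row of a tiling.

A *zigzag* is an infinite sequence $u_0,v_0,u_1,v_1,\ldots$ with $u_nZv_n$ and $u_{n+1}Zv_n$ for all $n$. Given variables $x_{i,t}$, for $i\in\mathbb Z_\ell$ and $t\in T$, define the negative formula

$$Tile(x)=[U]\bigwedge_i\Big(\bigwedge_{(t,t')\notin H}\neg(x_{i,t}\wedge x_{i+1,t'})\ \wedge\bigwedge_{(t,t')\notin V}\neg(x_{i,t}\wedge\langle S\rangle x_{i,t'})\Big).$$

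**Proposition 3** *Let $Z$ be a directed bisimulation from $A$ to $B$ for a language containing $S$ and the $x_{i,t}$. Suppose $B\models Tile(x)$. For $i\in\mathbb Z_\ell$, let $P_i\subseteq A$ be closed under $S$-successors, and suppose each point of $P_i$ has an $S$-successor and satisfies some $x_{i,t}$. If there is a zigzag with $u_n\in P_{n\bmod\ell}$ for all $n$, then $T$ tiles.*

### 3.3 A Formula that Forces a Zigzag

The difficulty is to force a zigzag between the models of a single formula and those of its negation. We use a formula that counts equivalence classes. It needs variables to name the classes, although their number does not depend on the names.

Fix $k\ge2$. A *low tag* is a subset of $\{1,\ldots,2k\}$ of size $k-1$. A *high tag* is a subset of size $k$. Let $G$ be the bipartite graph joining each low tag to the high tags that contain it. Every vertex of $G$ has degree at least $k$. There are $N=\binom{2k}{k-1}$ low tags, and more than $N$ high tags.

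A *circuit* is a sequence $C=(\sigma_0,\ldots,\sigma_{\ell-1})$ of distinct low tags, with $\ell\ge3$, whose unions $\rho_i=\sigma_i\cup\sigma_{i+1}$ are distinct high tags. Indices are read modulo $\ell$.

The auxiliary language has three relations: $E$, its complement $\overline E$, and $S$. Here $[U]\xi$ abbreviates $[E]\xi\wedge[\overline E]\xi$. The variables are $q_1,\ldots,q_{2k}$ and $x^C_{i,t}$, for every circuit $C$, position $i$ in $C$, and tile $t$.

For a low tag $\sigma$, a high tag $\rho$ and an arbitrary tag $\lambda$, put

$$\chi_\sigma=\bigwedge_{j\notin\sigma}\neg q_j,\qquad \chi_\rho=\bigwedge_{j\in\rho}q_j,\qquad \psi_\lambda=\chi_\lambda\vee\langle E\rangle\chi_\lambda\vee\langle S\rangle\chi_\lambda,$$

$$Clique_\lambda=[U](\psi_\lambda\to[\overline E]\neg\psi_\lambda),\qquad Full_\sigma=\bigwedge_{j\in\sigma}q_j\ \wedge\bigwedge_{(C,i):\,\sigma_i=\sigma}\ \bigvee_{t\in T}x^C_{i,t}.$$

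The formula $Clique_\lambda$ says that any two points satisfying $\psi_\lambda$ are $E$-related. It is positive when $\lambda$ is low, and negative when $\lambda$ is high.

Let $\alpha$ be the conjunction of the following positive formulas:

- (A1) $[U]$(at least $k-1$ of the $q_j$ hold);
- (A2) $Clique_\sigma$, for every low tag $\sigma$;
- (A3) $[U]\langle S\rangle true$;
- (A4) $[U]\bigvee_{\sigma\text{ low}}[E]Full_\sigma$.

Let $\beta$ be the conjunction of the following negative formulas:

- (B1) $[U]$(at most $k$ of the $q_j$ hold);
- (B2) $Clique_\rho$, for every high tag $\rho$;
- (B3) $Tile(x^C)$, for every circuit $C$.

Finally, with $X$ ranging over the sets of $N$ tags, let

$$\theta=\bigvee_X[U]\bigvee_{\lambda\in X}\langle E\rangle\chi_\lambda,\qquad\qquad \Phi_T=\alpha\wedge(\neg\beta\vee\theta).$$

The truth of $\alpha$, $\beta$, $\theta$ and $\Phi_T$ does not depend on the point of evaluation.

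**Proposition 4** *In a model of $\alpha\wedge\beta$, the set $\lambda(u)=\{j:u\models q_j\}$ is a tag for every point $u$. The relation $E$ is an equivalence that contains $S$ and relates any two points with the same tag. The formula $\theta$ holds if and only if $E$ has at most $N$ classes.*

**Proposition 5** *The formula $\Phi_T$ is monotone in all its variables. If $T$ does not tile, then $\Phi_T$ is equivalent to a positive formula.*

The idea is that a directed bisimulation cannot match the classes one to one when their numbers differ. The modality for $\overline E$ then forces a cycle of linked classes. Going around that cycle produces a zigzag.

### 3.4 Undecidability Results

We now encode all the auxiliary variables by one variable $p$, and all the relations by one relation.

**Proposition 6 (main reduction)** *Fix $k\ge2$. From a tile system $T$ one can compute an IW formula $\Sigma_T$ with these properties.*

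1. *$\Sigma_T$ is monotone in $p$.*
2. *If $T$ does not tile, $\Sigma_T$ is equivalent to a $\neg p$-free IW formula.*
3. *If $T$ tiles, there are models $A$ and $B$, with $\Sigma_T$ true throughout $A$ and false throughout $B$, and worlds $u\in A$, $v\in B$ such that every $\neg p$-free C$^k$ formula true at $u$ is true at $v$.*

In item 3, a first-order formula is evaluated at a world by assigning that world to all its free variables.

**Proposition 7 (undecidability of Lit-independence)** *Lit-independence from $\neg p$ is r.e.-complete in IW, S5×S5, FO² and C². It remains so for formulas that are monotone in $p$. For FO² and C², it suffices to use one binary predicate and unary predicates, with $p$ unary.*

**Corollary 1** *In each of these four logics, no computable function of the length of $\Sigma$ bounds the length of a shortest $\neg p$-free equivalent of $\Sigma$, when one exists.*

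**Corollary 2** *For every $k\ge2$, some IW formula is monotone in $p$ and has no $\neg p$-free equivalent in C$^k$.*

### 3.5 Discussion

By Lyndon's (1959) theorem, every $\Sigma_T$ has a $\neg p$-free first-order equivalent. The obstacle is to keep this equivalent inside the given logic.

A bounded enrichment of the logic does not help. Suppose a logic contains IW and translates into some C$^k$ with the signs of $p$ preserved. By Proposition 6, Lit-independence in that logic is undecidable, already on monotone IW formulas. This covers Boolean modal logics with or without converse. It also covers every extension of IW by finitely many connectives whose first-order definitions are positive in their arguments.

## 4. Interpolation

Independence compares a formula with its equivalents. Interpolation asks more generally which literals are needed to pass from a knowledge base to one of its consequences.

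**Definition 2 (interpolants)** *A* Craig interpolant *for $(\varphi,\psi)$ is a formula $\xi$ of the same logic such that $\varphi\models\xi\models\psi$ and every nonlogical symbol of $\xi$ occurs in both $\varphi$ and $\psi$. It is a* Lyndon interpolant *if moreover $Lit(\xi)\subseteq Lit(\varphi)\cap Lit(\psi)$.*

We consider two more decidable logics.

- **GF** is the guarded fragment of first-order logic with equality (Grädel, 1999). Each quantifier is relativized to an atom containing all the free variables of its scope. Equality counts as a logical symbol.
- **H(U)** is multimodal logic with the universal modality and with nominals, which are variables true at exactly one world. It is a notational variant of the description logic $\mathcal{ALCO}$ with the universal role. Nominals count as nonlogical symbols.

The existence of a Craig interpolant is decidable in FO² and GF (Jung & Wolter, 2021), in H(U) (Artale et al., 2023), and in S5×S5 (Kurucz et al., 2023).

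**Proposition 8** *The existence of a Lyndon interpolant for a given pair of formulas is r.e.-complete in S5×S5, FO², GF and H(U).*

For the first two logics this follows from Proposition 7. For the other two, we force a zigzag using closed walks that the interpolant cannot detect.

## 5. Other Related Work and Further Extensions

### 5.1 Other Related Work

The closest result is due to Kuperberg (2021). He proves that positive first-order definability is undecidable for regular languages of finite words. Iosti, Kuperberg and Moreau (2025) relate that positive fragment to temporal logic. Kuperberg uses letters that superpose two consecutive configurations of a machine, and our points that carry two adjacent tiles follow this idea. His argument rests on finite linear orders and on a mortality problem. Our models are unrestricted, and the chain of comparisons has to be forced by counting classes.

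Ajtai and Gurevich (1987) showed that Lyndon's theorem fails on finite structures. It survives there for basic modal logic (van Benthem, ten Cate, & Yang, 2026). Dvorkin (2026) studies the modal logics in which all monotone formulas have positive equivalents. Grädel and Rosen (1999) showed that the existential preservation theorem fails for FO².

Two other devices come from known counterexamples to Craig interpolation. One is a difference in cardinality that two variables cannot detect (Marx & Areces, 1998). The other is a cycle held together by a private guard (Hoogland & Marx, 2002). Bisimulations have also been used to encode undecidable problems for extensions of FO² with equivalence relations or counting (Wolter & Zakharyaschev, 2024; Kuijer et al., 2025).

### 5.2 Further Extensions

For GF and H(U), we prove undecidability only for interpolation. We do not determine whether Lit-independence of a single formula is decidable there. We also do not treat S5×S5 with a fixed number of variables.

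## 6. Concluding Remarks

The tables compare restrictions on symbols with restrictions on signs. Their last columns are the contribution of this paper.

| Logic | Var-independence | Monotonicity | Lit-independence |
|---|---|---|---|
| IW, S5×S5, FO², C² | decidable | decidable | r.e.-complete |

| Logic | Craig interpolant existence | Lyndon interpolant existence |
|---|---|---|
| S5×S5, FO², GF, H(U) | decidable | r.e.-complete |

In propositional logic, passing from variables to literals leaves the complexity of independence unchanged. With two commuting S5 modalities, the same step makes the problem undecidable.

## Appendix A: Proofs

### Proposition 1

**Proof:** Item 1 follows by induction on positive formulas, and by contraposition for negative ones.

For item 2, let $\Pi$ be the set of positive consequences of $\varphi$. It is closed under conjunction, and none of its members entails $\psi$. By compactness, $\Pi\cup\{\neg\psi\}$ holds at some point $v$ of a model $B$.

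The positive formulas false at $v$ are closed under disjunction, and none belongs to $\Pi$. By compactness again, some point $u$ of a model $A$ satisfies $\varphi$ and falsifies all of them.

Replace $A$ and $B$ by $\omega$-saturated elementary extensions. Put $aZb$ if every positive formula true at $a$ is true at $b$. Then $uZv$, and $Z$ preserves variables.

Suppose $aZb$ and $aKa'$. For each positive $\xi$ true at $a'$, the formula $\langle K\rangle\xi$ holds at $b$. These formulas $\xi$ are closed under conjunction. Saturation gives a $K$-successor of $b$ satisfying all of them, which proves the forth condition.

Suppose $aZb$ and $bKb'$. For each positive $\xi$ false at $b'$, the formula $[K]\xi$ fails at $b$, and hence at $a$. These formulas $\xi$ are closed under disjunction. Saturation gives a $K$-successor of $a$ falsifying all of them, which proves the back condition. ∎

### Proposition 2

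**Proof:** If $\Sigma\equiv\xi$ and $p$ does not occur in $\xi$, substitution gives $\Sigma_{p\leftarrow false}\equiv\xi\equiv\Sigma$. The converse is immediate. The test for monotonicity is correct because $p\vee p'$ ranges over all enlargements of $p$. Finally, $\neg p$-free formulas are monotone in $p$, by induction. ∎

### Proposition 3

**Proof:** Any zigzag whose first point has an $S$-successor can be *lifted* along $S$. Choose a successor $u'_0$ of $u_0$. The forth condition gives a successor $v'_0$ of $v_0$ with $u'_0Zv'_0$. The back condition, applied to $u_1Zv_0$, gives a successor $u'_1$ of $u_1$ with $u'_1Zv'_0$. Continuing alternately produces a zigzag of successors.

Lift the given zigzag repeatedly. This gives zigzags $(u^h_n,v^h_n)_n$ for $h\in\mathbb N$, with $u^h_n\in P_{n\bmod\ell}$ and $v^h_nSv^{h+1}_n$. Choose $\tau(n,h)$ so that $x_{n,\tau(n,h)}$ holds at $u^h_n$, reading the first index modulo $\ell$.

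The point $v^h_n$ satisfies both $x_{n,\tau(n,h)}$ and $x_{n+1,\tau(n+1,h)}$. Its successor $v^{h+1}_n$ satisfies $x_{n,\tau(n,h+1)}$. Since $B\models Tile(x)$, the map $\tau$ tiles $\mathbb N^2$. ∎

### Proposition 4

**Proof:** By (A1) and (B1), $\lambda(u)$ is a tag, and $\chi_\lambda$ holds at $u$ exactly when $\lambda(u)=\lambda$. By (A2) and (B2), any two points satisfying the same $\psi_\lambda$ are $E$-related. In particular, points with the same tag are related, and $E$ is reflexive.

If $uEv$ or $uSv$, both points satisfy $\psi_{\lambda(v)}$. Thus $E$ is symmetric and contains $S$. If $uEv$ and $vEw$, symmetry shows that $u$ and $w$ both satisfy $\psi_{\lambda(v)}$. Thus $E$ is transitive.

The formula $\langle E\rangle\chi_\lambda$ therefore defines either one class or the empty set. Every class is defined by such a formula. The statement about $\theta$ follows. ∎

### Proposition 5

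**Proof:** Let $Z$ be a directed bisimulation from $A\models\Phi_T$ to $B\models\neg\Phi_T$. Since $\alpha$ is positive, $B\models\alpha$. Hence $B\models\beta\wedge\neg\theta$. Since $\beta$ is negative, $A\models\beta$, and hence $A\models\theta$.

Proposition 4 now applies to both models. Each has finitely many $E$-classes, and $B$ has more classes than $A$.

This proves monotonicity. If $B$ were obtained from $A$ by making more variables true, the identity would be a directed bisimulation, and the two models would have the same classes.

By Proposition 1, it remains to show that the existence of $Z$ implies that $T$ tiles.

*Step 1: a cycle of classes.* Call a class $a$ of $A$ and a class $b$ of $B$ *linked* if $Z$ meets $a\times b$. In that case, the conditions for $E$ give every point of $a$ a partner in $b$, and every point of $b$ a partner in $a$. Since $E\cup\overline E$ is universal, every class is linked to some class.

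Call a class *branching* if it is linked to at least two classes. Since $B$ has more classes than $A$, some class of $A$ is branching.

Every class linked to a branching class is branching. Indeed, let $a$ be linked to distinct classes $b$ and $b'$. Take $uZv$ with $u\in a$ and $v\in b'$, and take $v'\in b$. Then $v\overline Ev'$. The back condition gives $v'$ a partner outside $a$, so $b$ is branching. The argument starting from a class of $B$ is symmetric.

The branching classes thus form a nonempty finite bipartite graph of minimum degree at least two. It contains a simple cycle

$$a_0,\ b_0,\ a_1,\ b_1,\ \ldots,\ a_{\ell-1},\ b_{\ell-1},\qquad \ell\ge2.$$

*Step 2: the cycle determines a circuit.* Suppose a point of $a_i$ had a high tag $\rho$. Its partners in the distinct classes $b_{i-1}$ and $b_i$ would both have tag $\rho$, contrary to Proposition 4. So all tags in $a_i$ are low.

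By (A4), some $Full_{\sigma_i}$ holds throughout $a_i$. Every point of $a_i$ therefore has tag $\sigma_i$. The $\sigma_i$ are distinct because the $a_i$ are distinct.

The tag of each point of $b_i$ contains $\sigma_i\cup\sigma_{i+1}$. This union has at least $k$ elements, so it equals that tag and is high. These unions are distinct because the $b_i$ are distinct. In particular $\ell\ne2$, and $C=(\sigma_0,\ldots,\sigma_{\ell-1})$ is a circuit.

*Step 3: the tiling.* Start at any point of $a_0$, and keep choosing partners in the next class of the cycle. This gives a zigzag with $u_n\in a_{n\bmod\ell}$.

Each $a_i$ is closed under $S$, since $S\subseteq E$. Its points have $S$-successors by (A3), and each satisfies some $x^C_{i,t}$ by $Full_{\sigma_i}$. Also $B\models Tile(x^C)$. Proposition 3 applies with $P_i=a_i$. ∎

### Proposition 6

**Proof:** Introduce variables $p$, $m$, $s$, and a variable $d_x$ for each auxiliary variable $x$, including the $q_j$. Define a translation that commutes with the Boolean connectives and treats boxes by duality:

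$$x^*=\Diamond(d_x\wedge p),\qquad(\langle S\rangle\xi)^*=\Diamond(s\wedge\Diamond(m\wedge\xi^*)),$$

$$(\langle E\rangle\xi)^*=\Diamond(m\wedge\xi^*),\qquad(\langle\overline E\rangle\xi)^*=\blacklozenge(m\wedge\xi^*).$$

Set

$$\Sigma_T=\Diamond(m\wedge\Phi_T^*)\vee\blacklozenge(m\wedge\Phi_T^*).$$

An IW model $M$ determines an auxiliary model $M^\circ$ on its $m$-worlds. The relation $E$ is the restriction of $R$. The relation $S$ consists of two $R$-steps through an $s$-world. A variable $x$ holds where $x^*$ holds.

By induction, $\xi$ holds at a point of $M^\circ$ if and only if $\xi^*$ holds there in $M$. Thus $\Sigma_T$ holds at any given world exactly when $M^\circ$ is nonempty and satisfies $\Phi_T$.

*Items 1 and 2.* Enlarging $p$ changes $M^\circ$ only by making more variables true. Also, the translation of a positive formula is $\neg p$-free. Both items follow from Proposition 5.

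*Item 3: the auxiliary models.* Let $\tau$ be a tiling and let $\mathcal C$ be the set of circuits. Consider the points

$$(\lambda,n,h,e),\qquad n\in\mathbb Z^{\mathcal C},\quad h\in\mathbb Z,\quad e\in\mathbb N.$$

Those with $\lambda$ low form $A^\circ$, and those with $\lambda$ high form $B^\circ$. In each model, $E$ relates points with the same $\lambda$. The relation $S$ increases $h$ by one and fixes the other coordinates.

At $(\sigma,n,h,e)\in A^\circ$, the true variables are the $q_j$ with $j\in\sigma$, and $x^C_{i,\tau(n_C,h)}$ whenever $\sigma$ is the tag $\sigma_i$ of $C$.

For each edge $(\sigma,\rho)$ of $G$, define

$$f_{\sigma,\rho}(\sigma,n,h,e)=(\rho,n+\delta,h,e).$$

Here $\delta_C=1$ if $(\sigma,\rho)$ is one of the pairs $(\sigma_i,\rho_i)$ of $C$, and $\delta_C=0$ otherwise. Make a variable true at a point of $B^\circ$ exactly when it is true at one of that point's $k$ preimages. The points with first coordinate $\rho$ then have tag $\rho$.

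In $A^\circ$, the formulas $\chi_\sigma$ and $\psi_\sigma$ both define the class of $\sigma$, on which $Full_\sigma$ holds. Hence $A^\circ\models\alpha\wedge\theta$.

In $B^\circ$, the formulas $\chi_\rho$ and $\psi_\rho$ both define the class of $\rho$, and $\chi_\sigma$ is false everywhere for low $\sigma$. Hence (B1) and (B2) hold, and $\theta$ fails.

To check (B3), suppose $x^C_{i,t}$ and $x^C_{i+1,t'}$ hold at $(\rho,n,h,e)$. Then $\rho$ contains $\sigma_i$ and $\sigma_{i+1}$, so $\rho=\rho_i$. The corresponding preimages have $C$-coordinates $n_C-1$ and $n_C$, the latter because $\rho_i\ne\rho_{i+1}$. Therefore

$$(t,t')=(\tau(n_C-1,h),\tau(n_C,h))\in H.$$

If $x^C_{i,t}$ holds at a point and $x^C_{i,t'}$ at its $S$-successor, their preimages with tag $\sigma_i$ are also $S$-related. So $(t,t')\in V$.

We conclude that $A^\circ\models\Phi_T$ and $B^\circ\models\neg\Phi_T$.

*Item 3: the IW models.* Replace each auxiliary point $w$ by worlds $(w,m)$, $(w,s)$ and $(w,d_x)$, for all $x$. Each world satisfies the variable in its second coordinate. In addition, $p$ holds at $(w,d_x)$ exactly when $x$ holds at $w$. No other variable is true. The relation $R$ has these edges:

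- from $(w,m)$ to $(w',m)$, when $wEw'$;
- from $(w,m)$ to $(w,s)$ and to every $(w,d_x)$;
- from $(w,s)$ to $(w',m)$, when $wSw'$.

Interpret any other predicate as empty. The resulting models $A$ and $B$ determine $A^\circ$ and $B^\circ$, so $\Sigma_T$ is true throughout $A$ and false throughout $B$.

The model $A$ is a disjoint union of *parts* $A_\sigma$, and $B$ is a disjoint union of parts $B_\rho$. Each $f_{\sigma,\rho}$ extends to a bijection $A_\sigma\to B_\rho$. This bijection preserves the truth of $p$, and is an isomorphism for all other symbols. Permuting the coordinate $e$ within one part gives an automorphism that fixes the other parts.

*Item 3: preservation.* Let $g$ and $g'$ be assignments in $A$ and $B$ to the same subset of the $k$ variables. Call them *matched* if there is a matching $\mu$ in $G$ such that, for each assigned variable $z$,

$$g(z)\in A_\sigma\quad\text{and}\quad g'(z)=f_{\sigma,\rho}(g(z))\quad\text{for some }(\sigma,\rho)\in\mu.$$

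We prove two claims simultaneously, by induction on C$^k$ formulas built with $\neg$, $\wedge$ and $\exists^{\ge r}$. Under matched assignments, truth passes from $A$ to $B$ if all occurrences of $p$ are positive. It passes from $B$ to $A$ if all occurrences of $p$ are negative.

Since $\mu$ is a matching, two variables lie in the same part of $A$ exactly when they lie in the same part of $B$. This settles the atoms. The Boolean cases are immediate.

For $\exists^{\ge r}z\,\xi$, drop $z$ from the assignments and keep only the edges of $\mu$ still in use. At most $k-1$ remain. Suppose there are at least $r$ witnesses on the side from which truth is to pass.

If they all lie in parts covered by $\mu$, the bijections for $\mu$ send them to distinct elements. These are witnesses by the induction hypothesis.

Otherwise, some witness lies in an uncovered part. Its tag has at least $k$ neighbours in $G$, so one neighbour is uncovered. Add this edge to $\mu$. The induction hypothesis gives a witness in a part that contains no value of the remaining variables. The automorphisms of that part then give infinitely many witnesses.

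This completes the induction. Take any edge $(\sigma,\rho)$ of $G$, any $u\in A_\sigma$, and $v=f_{\sigma,\rho}(u)$. ∎

### Proposition 7

**Proof:** The problem is r.e., since we can enumerate the $\neg p$-free formulas and test equivalence. For IW, FO² and C², Proposition 6 with $k=2$ shows that $\Sigma_T$ is Lit-independent from $\neg p$ exactly when $T$ does not tile.

For S5×S5, take fresh variables $r$ and $\iota$. Translate IW formulas by keeping variables and Boolean connectives and setting

$$(\Diamond\xi)^\dagger=\Diamond_2(r\wedge\Diamond_1(\iota\wedge\xi^\dagger)),\qquad(\blacklozenge\xi)^\dagger=\Diamond_2(\neg r\wedge\Diamond_1(\iota\wedge\xi^\dagger)).$$

A product model determines an IW model on its $\iota$-worlds: put $(a,b)R(a',b')$ when $r$ holds at $(a,b')$. By induction, $\xi^\dagger$ holds at an $\iota$-world exactly when $\xi$ holds there in this IW model.

Let $\Sigma'_T=\Diamond_1\Diamond_2(\iota\wedge\Sigma_T^\dagger)$. It is monotone in $p$. If $T$ does not tile, replacing $\Sigma_T$ by its $\neg p$-free equivalent gives a $\neg p$-free equivalent of $\Sigma'_T$.

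Suppose $T$ tiles. Turn each of the models $A,B$ of Proposition 6 into a product model on the square of its domain. At $(a,b)$, let $\iota$ mean $a=b$, let $r$ mean $aRb$, and give every other variable its value at $a$. Then $\Sigma'_T$ is true on the square of $A$ and false on the square of $B$.

On these squares, every S5×S5 formula is expressed by an FO² formula over the original model. One reads $\Diamond_1$ and $\Diamond_2$ as the two existential quantifiers, which preserves the signs of $p$. By Proposition 6, no $\neg p$-free formula is true at $(u,u)$ and false at $(v,v)$. So $\Sigma'_T$ has no $\neg p$-free equivalent. ∎

### Corollaries 1 and 2

**Proof:** In an equivalent of $\Sigma$, symbols not occurring in $\Sigma$ can be replaced by $false$. There are finitely many formulas of bounded length over the symbols of $\Sigma$, counting the digits of numerals in the length. A computable bound would therefore make Lit-independence decidable.

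For Corollary 2, apply Proposition 6 to any system that tiles. ∎

### Proposition 8

**Proof:** The problem is r.e., since candidate interpolants can be enumerated and checked.

*S5×S5 and FO².* Let $\Sigma$ be one of the monotone formulas constructed for Proposition 7. With $p'$ fresh, put

$$\varphi=\Sigma_{p\leftarrow p'}\wedge(\text{everywhere }p'\to p),\qquad\psi=\Sigma.$$

Add tautologies so that every symbol of $\Sigma$ other than $p$ occurs with both signs in both formulas. Monotonicity gives $\varphi\models\Sigma$. Thus any $\neg p$-free equivalent of $\Sigma$ over its own symbols is a Lyndon interpolant.

Conversely, a Lyndon interpolant $\xi$ is $\neg p$-free and does not contain $p'$. Substituting $p$ for $p'$ in $\varphi\models\xi$ gives $\Sigma\models\xi$. Hence $\xi\equiv\Sigma$.

*GF and H(U): the formulas.* The shared symbols are binary relations $S$ and $R_a$ for $a\in\mathbb Z_6$, and unary symbols $y$ and $x_{i,t}$ for $i\in\mathbb Z_3$, $t\in T$. We also use unary symbols $Q_j$ for $j\in\mathbb Z_6$, and $c_0,c_1,c_2$.

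The sentence $Loop_j$ ensures that every $Q_j$-point lies on a closed $R_j$-walk of length three. In H(U), make $Q_j$ a nominal and use $[U](Q_j\to\langle R_j\rangle^3Q_j)$. In GF, take a fresh ternary symbol $G_j$ and use

$$\forall z_1\big(Q_j(z_1)\to\exists z_2z_3\,(G_j(z_1,z_2,z_3)\wedge R_j(z_1,z_2)\wedge R_j(z_2,z_3)\wedge R_j(z_3,z_1))\big).$$

The remaining formulas are modal, so they are available in both logics. For $\varepsilon\in\{0,1\}$, let

$$Ref_\varepsilon=\bigwedge_{j\equiv\varepsilon\ (\mathrm{mod}\ 2)}\Big(Loop_j\wedge\bigwedge_{a\in\mathbb Z_6}[U](Q_j\to[R_a]^3Q_{2a-j})\Big).$$

Define

$$\varphi=Ref_0\wedge\langle U\rangle(y\wedge Q_0)\wedge\bigwedge_{i\in\mathbb Z_3}[U]\Big(\big((Q_{2i}\vee c_i)\to(\langle S\rangle true\wedge[S]c_i)\big)\wedge\big(c_i\to\bigvee_t x_{i,t}\big)\Big),$$

$$\psi=\neg\big(Ref_1\wedge[U](y\to(Q_1\vee Q_5))\wedge Tile(x)\big).$$

Add tautologies so that, in both sentences, every shared binary symbol occurs with both signs and every shared unary symbol occurs positively. The shared unary symbols still have no negative occurrence. We show that a Lyndon interpolant exists exactly when $T$ does not tile.

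*No interpolant implies a tiling.* Consider the modal language with the shared symbols and $U$. If a positive $\xi$ satisfied $\varphi\models\xi\models\psi$, then $[U]\xi$ would be a Lyndon interpolant. So Proposition 1 gives a directed bisimulation $Z$ from $A\models\varphi$ to $B\models\neg\psi$. For H(U), we apply it to the first-order translations of $\varphi$ and $\neg\psi$, each including the condition that its nominals are singletons.

Say that a pair $uZv$ has *type* $(j,j')$ if $u\models Q_j$ and $v\models Q_{j'}$, with $j$ even and $j'$ odd.

Apply the forth condition along the closed $R_j$-walk at $u$. This gives a pair $uZv'$ of type $(j,2j-j')$. Similarly, the back condition along the closed $R_{j'}$-walk at $v$ gives a pair $u'Zv$ of type $(2j'-j,j')$.

Some point of $A$ satisfies $y\wedge Q_0$. It has a partner, by the forth condition for $U$, and that partner satisfies $y$. So there is a pair of type $(0,1)$ or $(0,5)$. The first operation turns type $(0,5)$ into $(0,1)$. Alternating the two operations then gives the types

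$$(0,1),\ (2,1),\ (2,3),\ (4,3),\ (4,5),\ (0,5),\ \ldots$$

This is a zigzag with $u_n\models Q_{2n}$. Lift it once along $S$, as in the proof of Proposition 3. The new points of $A$ satisfy $c_{n\bmod3}$. Proposition 3 applies with $P_i$ the extension of $c_i$, so $T$ tiles.

*A tiling implies no interpolant.* Let $\tau$ be a tiling. For $\varepsilon\in\{0,1\}$, the model $M_\varepsilon$ has these points:

- roots $j\in\mathbb Z_6$ of parity $\varepsilon$;
- points $(j,a,1)$ and $(j,a,2)$, for each root $j$ and each $a\in\mathbb Z_6$;
- grid points $(n,h)\in\mathbb Z^2$, with $n$ of parity $\varepsilon$.

The relation $R_a$ consists of the edges of the paths

$$j\to(j,a,1)\to(j,a,2)\to2a-j.$$

The relation $S$ has the edges $(n,h)\to(n,h+1)$, and $j\to(n,h)$ whenever $n\equiv j\pmod6$.

Let $Q_j$ hold exactly at the root $j$, and let $G_j$ hold of the triple $(j,(j,j,1),(j,j,2))$. Let $Z$ relate points of the same kind in $M_0$ and $M_1$ whose first coordinates differ by $\pm1$ and whose other coordinates agree.

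In $M_0$, let $y$ hold at the root $0$. Let $c_i$ and $x_{i,\tau(n,h)}$ hold at $(2n,h)$, where $i=n\bmod3$. In $M_1$, make a shared unary symbol true exactly where it is true at a partner. Interpret the private symbols of the other sentence arbitrarily.

Then $M_0\models\varphi$. In $M_1$, the symbol $y$ holds exactly at the roots $1$ and $5$. The point $(2n+1,h)$ carries exactly the tile variables $x_{n,\tau(n,h)}$ and $x_{n+1,\tau(n+1,h)}$. Thus $M_1\models\neg\psi$.

Every point of either model has a partner. Moreover, $Z$ satisfies forth and back for each shared relation and for its converse. To match an edge, keep the difference between the first coordinates. The only exception is an edge $(j,a,2)\to2a-j$, along which the difference changes sign.

In the shared signature there are no loops, and any two points are joined by at most one edge. A guard therefore ranges over single points or over the two ends of an edge.

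Call two such assignments *matched* if they correspond under a bijection, contained in $Z$, that preserves the edge with its name and direction. Matched assignments agree on equalities and binary atoms. Unary atoms pass from $M_0$ to $M_1$.

A guarded quantifier moves to a new point or edge, keeping zero, one or two of the current points. We can match such a move from either model. If no point is kept, take any partner and, for an edge, extend by forth or back. If one point is kept, use forth or back there. If two are kept, keep the current bijection.

By induction, every GF sentence over the shared signature whose unary symbols occur only positively passes from $M_0$ to $M_1$. No such sentence can be an interpolant. A Lyndon interpolant in H(U) would contain no nominals and would be a positive modal formula, which Proposition 1 excludes as well. ∎

## Appendix B: Glossary

| Notation | Meaning | Defined in |
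|---|---|---|
| IW, S5×S5, FO², C$^k$ | logics | Section 2.1 |
| $Lit(\Sigma)$ | signed symbols of $\Sigma$ | Section 2.1 |
| $Z$ | directed bisimulation | Section 2.2 |
| $Tile(x)$ | constraints on adjacent tiles | Section 3.2 |
| $\sigma$, $\rho$, $G$ | low tag, high tag, inclusion graph | Section 3.3 |
| $\Phi_T$, $\Sigma_T$ | auxiliary formula and its IW encoding | Sections 3.3, 3.4 |
| GF, H(U) | logics | Section 4 |
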